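# Population-independent policies for restless bandits: lower bounds and exact convergence rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gast, Gaujal and Yan study finite horizon restless bandits through *admissible* policies: maps from the empirical distribution of the arms to decisions, which do not depend on the number of arms $N$. We prove lower bounds for this whole class. For every horizon $T\ge3$, we construct a model on which the optimal policy is within $\tilde O(N^{-1+2^{1-T}})$ of the linear programming (LP) bound, while every admissible policy loses $\Omega(N^{-1/2})$. On a second model, we determine for every $\theta\in(0,1]$ the best convergence exponent of $\theta$-Hölder policies. It is $1/2$ for Lipschitz policies, $(1+\sqrt3)/4$ for $1/4\le\theta\le\sqrt3-1$, and reaches the optimal value $3/4$ exactly when $\theta\le4/17$. Both models are degenerate and have several LP solutions. Finally, we study the constant in the square root rate as $N\to\infty$. For continuous policies that are asymptotically optimal from every initial configuration, its best worst-case order is $T^2$, whatever the number of states. For one prescribed initial configuration and a fixed activation ratio, a Lipschitz policy achieves $O(T\sqrt{\log T})$.

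## 1. Introduction

We consider the restless bandit (RB) problem over a finite horizon. There are $N$ arms, each a two-action Markov decision process, and exactly $\alpha N$ of them are activated at each epoch. Requiring this only in expectation gives a linear program, whose value is an upper bound on the reward of any policy.

Gast, Gaujal and Yan [5] introduced a general way of approaching this bound. A policy is a deterministic map on the simplex, and $N$ enters only through a final rounding step. The convergence rate is then read from the regularity of the map. A continuous map that follows an LP solution is asymptotically optimal. If it is Lipschitz, its gap is $O(N^{-1/2})$, and if it is locally linear, its gap is exponentially small. We ask how far these guarantees can be improved without leaving that framework.

### Literature review

LP-based finite horizon policies were developed by Hu and Frazier [11] and Brown and Smith [2]. Zhang and Frazier [19] obtained an $O(1/N)$ gap on non-degenerate models, and [5] made it exponentially small. For degenerate models, [5] gives an example where the optimal value itself is $\Theta(N^{-1/2})$ below the LP bound, and conjectures that this is typical. Hong et al. [10] prove bounds of the same kind for the average reward. Such bounds apply to all policies, so they do not measure the cost of ignoring $N$.

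The closest work is that of Yan, Wang and Ying [18]. They exhibit a degenerate model on which a large class of LP-based policies is $\Theta(N^{-1/2})$ below the optimum. The optimum is also $\Theta(N^{-1/2})$ below the LP bound there, so these policies still approach the bound at the best possible order. In our examples the orders differ.

Concerning the horizon, the analysis of Lipschitz policies in [5] gives a constant exponential in $T$. For the LP-update policy, which solves a new LP at every epoch, it gives $T^2\sqrt d/2$ on $d$ states, using an estimate of Brown and Zhang [3]. Ghosh et al. [7] show that $N^{-1/2}$ is the right order in $N$ for this policy. Stronger guarantees hold under mixing assumptions [3, 15]. That re-solving can hurt was observed in revenue management by Cooper [4].

### Summary of contributions

Gaps are measured per arm against the LP bound, and rewards lie in $[0,1]$.

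i) Ignoring $N$ can cost a factor $N^{1/2-\varepsilon}$. On suitable models the optimal gap is $O(N^{-1+\varepsilon})$, yet no admissible policy, continuous or not, beats $N^{-1/2}$ (Theorem 2).

ii) Regularity can slow convergence down. On one model with horizon 4, we find the exact best exponent in every Hölder class (Theorem 3). The matching policies for small $\theta$ read $N$ from the denominators of the observed configuration.

iii) On a four-state model, every continuous policy that is asymptotically optimal from a short segment of initial configurations has $\liminf_N\sqrt N\cdot\text{gap}=\Omega(T^2)$ at its endpoint (Theorem 5). On every model, a version of LP-update has limiting constant at most $T^2/\sqrt3$. A Lipschitz policy tailored to the initial configuration has limiting constant $O(T\sqrt{\log T})$ for fixed $\alpha$ (Theorem 6).

Several ingredients are borrowed. Batches whose sizes are iterated square roots come from multistage sampling [1] and batched bandits [16]. State-dependent safety stocks are used by Meyn [14]. The conflict between two scales in Theorem 3 is in the spirit of Lepski's lower bounds for adaptive estimation [12]. Splitting the arms into a part that follows the LP and a part that repairs the budget is an idea of [9, 17].

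### Outline

Section 2 sets up the model. Sections 3, 4 and 5 treat contributions i), ii) and iii), each with its proofs at the end. Section 6 concludes.

## 2. Model description

### 2.1 Finite horizon RB and LP relaxation

An arm has $d$ states, transition matrices $\mathbf P^0,\mathbf P^1$ and rewards $R^a_s\in[0,1]$. At each epoch $t=0,\dots,T-1$, exactly $\alpha N$ arms take action 1, where $0<\alpha<1$. The arms then move independently. Time-dependent data are encoded by including $t$ in the state.

The *configuration* $\mathbf M(t)\in\Delta^d$ is the empirical distribution of the states. We take $\alpha$ and $\mathbf M(0)=\mathbf m(0)$ rational, and $N$ ranges over the integers for which $\alpha N$ and $N\mathbf m(0)$ are integral. Put

$$\mathcal Y(\mathbf m)=\Big\{\mathbf y\ge0:\ y_{s,0}+y_{s,1}=m_s,\ \sum_sy_{s,1}=\alpha\Big\},\qquad \phi(\mathbf y)_{s'}=\sum_{s,a}y_{s,a}P^a_{ss'}.$$

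The LP maximizes $\sum_t\langle\mathbf R,\mathbf y(t)\rangle$ subject to $\mathbf y(t)\in\mathcal Y(\mathbf m(t))$ and $\mathbf m(t+1)=\phi(\mathbf y(t))$. Its value is $V_{\rm rel}$.

The *gap* $G_\pi(N)$ of a policy $\pi$ is $V_{\rm rel}$ minus its expected total reward per arm. The smallest gap over all policies, which may depend on $N$, is $G_{\rm opt}(N)$.

### 2.2 Admissible policies and randomized rounding

An *admissible policy* is a sequence of maps $\pi_t$ on $\Delta^d$, independent of $N$, with $\pi_t(\mathbf m)\in\mathcal Y(\mathbf m)$. To apply $\mathbf y=\pi_t(\mathbf M(t))$, each $Ny_{s,1}$ is rounded up or down at random, preserving its mean and the total $\alpha N$.

The policy is *$\theta$-Hölder* if each $\pi_t$ is. It is *LP-compatible* if $\pi_t(\mathbf m^*(t))=\mathbf y^*(t)$ for all $t$ along some optimal LP solution. We use two results from Sections 3.2 and 4.2 of [5]:

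- **(F1)** A continuous admissible policy has $G_\pi(N)\to0$ if and only if it is LP-compatible.
- **(F2)** Lipschitz LP-compatible policies always exist, and each has $G_\pi(N)=O(N^{-1/2})$.

It suffices to define a policy on the configurations of interest.

**Lemma 1.** *A $\theta$-Hölder map $\mathbf m\mapsto\mathbf y\in\mathcal Y(\mathbf m)$ defined on a subset of $\Delta^d$ extends to such a map on $\Delta^d$.*

*Proof.* Extend each coordinate $y_{s,1}$ by McShane's theorem [13] and clip it to $[0,m_s]$. Then raise or lower these coordinates in a fixed order, within the same intervals, until they sum to $\alpha$. Both operations are Lipschitz in $(\mathbf m,\mathbf y)$ and leave feasible decisions unchanged. ∎

### 2.3 Notation

We write $|\cdot|$ for the $L_1$ norm and $\bar\alpha=\min(\alpha,1-\alpha)$. Positive constants $c,C$ may depend on the model and the policy but not on $N$, and may change from line to line.

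Let $B_0,B_1$ be independent with $B_i\sim\mathrm{Bin}(n_i,1/2)$. Their difference is symmetric about its mean, so Khintchine's inequality gives

$$\mathbb E|B_0-B_1|\ge c\sqrt{n_0+n_1}.\tag{1}$$

When $n_0=n_1=n$ we write $W_n=B_0-B_1$. By the Cauchy–Schwarz and Hoeffding inequalities,

$$\mathbb E|W_n|\le\sqrt n,\qquad\mathbb P(|W_n|>x)\le2e^{-x^2/n}.\tag{2}$$

## 3. A lower bound for all admissible policies

In this section we build models on which a reserve of arms helps only if it is much larger than $\sqrt N$ and much smaller than $N$.

### 3.1 The reserve models

Let $\alpha=1/2$. Each arm has a permanent *side* in $\{0,1\}$, with half of the arms on each side. An arm *conforms* if its action equals its side, and *deviates* otherwise. The budget constraint says that equally many arms deviate on the two sides.

At each epoch, the state of an arm declares it *free*, orders it to conform, or orders it to deviate. An arm that disobeys an order earns 0. Every other arm earns 1.

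For $K\ge1$, the model $\mathcal A_K$ has horizon $T=K+2$. Its arms form groups $0,\dots,K$ of equal size, each split evenly between the sides.

- At epoch 0 all arms are free. An arm of group $k\ge1$ becomes *enlisted* if it deviates. All arms of group 0 become enlisted.
- At epoch $k+1$, for $0\le k\le K$, each enlisted arm of group $k$ receives one of the two orders by a fair coin toss. The enlisted arms of group $k+1$, if any, are free. All remaining arms are ordered to conform.

Actions after epoch 0 do not affect transitions. In the LP the coin tosses balance exactly, so $V_{\rm rel}=T$. Hence $NG_\pi(N)$ is the expected number of disobeyed orders.

**Theorem 2.** *On $\mathcal A_K$, with $T=K+2$,*

$$G_{\rm opt}(N)=O\big(N^{-1+2^{1-T}}\sqrt{\log N}\big).$$

*For every admissible policy $\pi$ there is $c>0$ such that $G_\pi(N)\ge c/\sqrt N$ for all large $N$.*

By (F2), the lower bound has the right order. It also holds for the distance from $\pi$ to the true optimum, since $G_{\rm opt}(N)=o(N^{-1/2})$.

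### 3.2 Proof of Theorem 2

Suppose that on side $i$ there are $B_i$ arms ordered to deviate and $F_i$ free arms. Any feasible decision disobeys at least

$$(|B_0-B_1|-F_0-F_1)^+\tag{3}$$

orders. If $F_0=F_1=F$, the *matching rule* lets $\min(B_0,B_1)+F$ arms deviate on each side, taking those ordered to deviate first and free arms next. It disobeys exactly $(|B_0-B_1|-F)^+$ orders, and it is a Lipschitz function of the configuration.

For the upper bound, put $n_0=N/(2K+2)$ and $n_{k+1}=\lceil\sqrt{n_k\log N}\rceil$. Then $n_k=O(N^{2^{-k}}\log N)$. For large $N$, enlist $n_k$ arms on each side of group $k$, and use the matching rule afterwards. By (2), each of the epochs $1,\dots,K$ has a disobeyed order with probability at most $2/N$. The last epoch costs $\mathbb E|W_{n_K}|$. Thus $NG_{\rm opt}(N)\le2K+\sqrt{n_K}$.

For the lower bound, let $x_k$ be the mass of group $k$ enlisted by $\pi_0(\mathbf m(0))$. These masses do not depend on $N$, and $x_0>0$. Let $k$ be the largest index with $x_k>0$. After rounding, at least $Nx_k-2$ arms of group $k$ are enlisted, and no arm of a later group is. So no arm is free at epoch $k+1$. By (1) and (3), this epoch costs at least $c\sqrt{Nx_k-2}$ orders on average. ∎

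## 4. Exact rates in the Hölder hierarchy

In $\mathcal A_K$ the reserve is chosen before anything random happens. We now let the policy first observe one fluctuation, whose size carries information about $N$. The regularity of the policy limits how much of this information it can use.

### 4.1 The model and its exponents

The model $\mathcal B$ has horizon 4 and $N=8n$ arms. It is $\mathcal A_1$ delayed by one epoch. At the new epoch 0, all arms are free and actions have no effect. Each of the $2n$ arms of group 0 and side 0 then tosses a fair coin. The result is part of its state at epoch 1 and has no other effect.

The configuration at epoch 1 is therefore a fixed affine function of

$$Z_n=\frac{\#\text{heads}-n}{n}\in[-1,1].$$

Arms are enlisted at epoch 1. Group 0 receives random orders at epoch 2, and the enlisted arms of group 1 at epoch 3.

Let $\kappa(\theta)$ be the supremum of the $\kappa$ for which some $\theta$-Hölder admissible policy has $G_\pi(N)=O(N^{-\kappa})$ on $\mathcal B$.

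**Theorem 3.** *On $\mathcal B$ we have $G_{\rm opt}(N)=N^{-3/4+o(1)}$, and*

$$\kappa(\theta)=\begin{cases}\dfrac1{2\theta},&\sqrt3-1\le\theta\le1,\\[2mm]\dfrac{1+\sqrt3}4,&\dfrac14\le\theta\le\sqrt3-1,\\[2mm]\dfrac{1+\sqrt{4/\theta-13}}4,&\dfrac4{17}\le\theta\le\dfrac14,\\[2mm]\dfrac34,&0<\theta\le\dfrac4{17}.\end{cases}$$

*Moreover, every Lipschitz admissible policy has $G_\pi(N)\ge c/\sqrt N$ for large $N$.*

The plateau at $(1+\sqrt3)/4\approx0.683$ comes from a conflict between population sizes. A small signal may be an unusual observation from a small population, which needs a large reserve fraction. It may also be a typical observation from a large population, which needs a small one. Below $\theta=1/4$, a policy can vary fast enough to tell these cases apart by the denominator of the signal.

### 4.2 Reduction to one variable

For an admissible policy $\pi$, let $r(z)$ be the mass of group 1 that it enlists when $Z_n=z$. If $\pi$ is $\theta$-Hölder, so is $r$.

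**Lemma 4.** *For every admissible $\pi$ and all large $n$,*

$$\sum_{|j|\le3\sqrt n}\Big(\mathbf 1_{\{r(j/n)\le n^{-1/2}\}}+\sqrt{r(j/n)}\Big)\le C\big(1+nG_\pi(8n)\big).\tag{4}$$

*Conversely, every $\theta$-Hölder $r:[-1,1]\to[0,1/2]$ comes from a $\theta$-Hölder admissible policy with*

$$nG_\pi(8n)\le C+C\sum_{|j|\le\sqrt n\log n}\Big(\mathbf 1_{\{r(j/n)<\sqrt{(\log n)/n}\}}+\sqrt{r(j/n)}\Big).\tag{5}$$

### 4.3 Proof of results in Section 4

#### 4.3.1 Proof of Lemma 4

By Stirling's formula, $\mathbb P(Z_n=j/n)\le n^{-1/2}$ for all $j$, and $\mathbb P(Z_n=j/n)\ge cn^{-1/2}$ for $|j|\le3\sqrt n$.

Given $Z_n=z$, the number of enlisted arms in group 1 is within 2 of $8nr(z)$. If $r(z)\le n^{-1/2}$, then (3) and the central limit theorem show that epoch 2 costs at least

$$\mathbb E(|W_{2n}|-8\sqrt n-2)^+\ge c\sqrt n$$

orders. By (1), epoch 3 costs at least $c\sqrt{nr(z)}-C$. Averaging over $Z_n$ gives (4).

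For the converse, let all arms conform at epoch 0. At epoch 1, let a mass $r(z)/2$ deviate on each side of group 1, and let all other arms conform. Use the matching rule afterwards, and extend these rules by Lemma 1.

After rounding, the budget forces the same number $F$ of enlisted arms on both sides of group 1, with $|F-4nr(z)|\le1$. By (2), epoch 2 costs at most $\sqrt{2n}$, and at most $C$ if $r(z)\ge\sqrt{(\log n)/n}$. Epoch 3 costs at most $\sqrt F$. The event $|Z_n|>n^{-1/2}\log n$ has probability at most $2e^{-\log^2n}$. Averaging gives (5). ∎

#### 4.3.2 Proof of Theorem 3: lower bounds on the gap

The two cost estimates behind (4) hold for any policy, with $r$ the fraction actually enlisted. For every $r\ge0$,

$$\mathbf 1_{\{r\le n^{-1/2}\}}+\sqrt r\ge n^{-1/4}.$$

Hence $G_{\rm opt}(N)\ge cN^{-3/4}$. Theorem 2 gives the matching upper bound up to a logarithmic factor. In particular $\kappa(\theta)\le3/4$.

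Now let $\pi$ be $\theta$-Hölder. If $r(0)>0$, the left side of (4) is at least $c\sqrt n$. If $r(0)=0$, then $r(z)\le C|z|^\theta$, so the indicator in (4) equals 1 for all $|j|\le cn^{1-1/(2\theta)}$. Together with $\kappa(\theta)\le3/4$, this proves $\kappa(\theta)\le1/(2\theta)$. It also proves the claim about Lipschitz policies.

Put $\tau=\max\{2,1/(2\theta)\}$ and define $\lambda>1/2$ by

$$\lambda(2\lambda-1)=\tau-\tfrac74.\tag{6}$$

The formula in the theorem equals $\min\{1/(2\theta),\lambda,3/4\}$. It remains to show $\kappa(\theta)\le\lambda$ when $\lambda<3/4$. In that case $\lambda\in[(1+\sqrt3)/4,\,3/4)$, and on this interval

$$3\lambda-\tau=\tfrac14-2(1-\lambda)^2>0.\tag{7}$$

Suppose that $G_\pi(N)=O(N^{-\kappa})$ with $\lambda<\kappa\le3/4$. The left side of (4) is then at most $Cn^{1-\kappa}$. Let $Q$ be a large integer and put $\delta=Q^{-\lambda}$.

*Step 1: populations of order $Q$ force many large values of $r$.* Consider the pairs $(j,n)$ with $Q\le n\le2Q$ and $j/n\in[\delta/2,\delta]$. For each $n$ there are at least $cQ^{1-\lambda}$ of them, all with $j\le3\sqrt n$. By (4), only $O(Q^{1-\kappa})$ of these have $r(j/n)\le n^{-1/2}$. Hence at least $cQ^2\delta$ pairs satisfy $r(j/n)>(2Q)^{-1/2}$.

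At most $4Q^2\delta/g^2$ pairs have $\gcd(j,n)=g$. For a large constant $g_0$, discarding those with $g>g_0$ removes at most half of the pairs just found. Each rational number is represented by at most $g_0$ of the remaining pairs. We obtain $cQ^2\delta$ distinct rationals $x\in[\delta/2,\delta]$ with $r(x)>(2Q)^{-1/2}$. They are at mutual distance at least $1/(4Q^2)$.

Since $\tau\ge2$ and $\tau\theta\ge1/2$, we can choose $h=cQ^{-\tau}$ so that the intervals $[x,x+h]$ are disjoint and $r\ge(8Q)^{-1/2}$ on each.

*Step 2: populations of order $\delta^{-2}$ visit these intervals.* Let $H=\lceil\delta^{-2}\rceil$ and fix one interval $[x,x+h]$. There are at least $xH/2$ integers $j$ in $[(x+h)H,\,2xH]$. For each of them, $j/n\in[x,x+h]$ exactly when

$$n\in\Big[\frac j{x+h},\ \frac jx\Big]\subset[H,2H].$$

This range has length at least $Hh/x\ge cQ^{3\lambda-\tau}$, which tends to infinity by (7). It therefore contains at least $Hh/(2x)$ integers.

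So each interval contains $j/n$ for at least $H^2h/4$ pairs with $H\le n\le2H$. These pairs satisfy $j\le2\delta H\le3\sqrt n$.

*Step 3: comparison.* Summing (4) over $H\le n\le2H$ gives

$$c\,Q^2\delta\cdot H^2h\cdot Q^{-1/4}\le CH^{2-\kappa}.$$

Thus $Q^{7/4-\tau-\lambda}\le CQ^{-2\lambda\kappa}$ for all large $Q$, which means $\lambda(2\kappa-1)\le\tau-7/4$. By (6), $\kappa\le\lambda$, a contradiction.

#### 4.3.3 Proof of Theorem 3: matching policies

*The case $\theta\ge1/4$.* Let $a=\max\{\theta,\sqrt3-1\}$ and $r(z)=|z|^a/2$, which is $\theta$-Hölder. In (5), the indicators sum to at most $n^{1-1/(2a)+o(1)}$ and the square roots to at most $n^{1/2-a/4+o(1)}$. Since $a^2+2a\ge2$, the first bound dominates. So $G_\pi(N)\le N^{-1/(2a)+o(1)}$, as required.

*The case $4/17\le\theta<1/4$.* Here $\tau=1/(2\theta)>2$ and $\lambda\le3/4$. Fix a small $\varepsilon>0$ with $\tau'=(1-2\varepsilon)\tau>2$. Call a reduced fraction $p/q\in[-1,1]$ *marked* if $q\ge2$ and $|p/q|\ge q^{-\lambda}$. Define

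$$r(z)=\frac12\sup_{p/q\ \text{marked}}\Big(q^{-1/2+\varepsilon}-|z-p/q|^\theta\Big)^+.$$

The functions in this supremum have a common Hölder constant, so $r$ is $\theta$-Hölder. The bump at $p/q$ has radius $q^{-\tau'}$. We use the fact that an integer $k\ne0$ has at most $|k|^{o(1)}$ divisors [8, Theorem 315].

If the reduced form of $j/n$ is marked, then $r(j/n)\ge n^{-1/2+\varepsilon}/2$, and its indicator in (5) vanishes for large $n$. Each divisor $q$ of $n$ accounts for at most $2q^{1-\lambda}+1$ unmarked fractions. So the indicators sum to at most $n^{1-\lambda+o(1)}$.

For the square roots, put $\sigma=n^{-1/2}\log n$. We sum $q^{-1/4+\varepsilon/2}$ over all triples $(j,p,q)$ such that $|j/n|\le\sigma$ and the bump at $p/q$ covers $j/n$. Since $q^{-\tau'}\le q^{-\lambda}/2\le|p/q|/2$, every such triple has

$$1\le|p|\le2\sigma q,\qquad q\ge q_0:=(2\sigma)^{-1/\lambda}.$$

The integer $\ell=jq-pn$ satisfies $|\ell|<nq^{1-\tau'}$.

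If $\ell=0$, then $q$ divides $n$. These triples contribute at most

$$\sum_{q\mid n}4\sigma q^{3/4+\varepsilon/2}\le n^{1/4+\varepsilon/2+o(1)}.$$

If $\ell\ne0$, then $q<n$. Consider a dyadic range $Q\le q<2Q$ with $Q\ge q_0$. There are at most $8\sigma Q$ choices of $p$ and $2nQ^{1-\tau'}$ choices of $\ell$. Given these, $q$ divides $pn+\ell$, which is nonzero and of size $O(n^2)$. This leaves $n^{o(1)}$ choices of $q$, and $j$ is then determined. The range contributes at most

$$n^{1/2+o(1)}\,Q^{7/4-\tau'+\varepsilon/2}.$$

The exponent of $Q$ is negative, so the sum over ranges is dominated by $Q=q_0=n^{1/(2\lambda)+o(1)}$. By (6), it is $n^{1-\lambda+O(\varepsilon)}$.

Since $1/4\le1-\lambda$, (5) gives $G_\pi(N)\le N^{-\lambda+O(\varepsilon)}$. Letting $\varepsilon\to0$ proves $\kappa(\theta)\ge\lambda$.

*The case $\theta<4/17$.* The policies built for $4/17$ are also $\theta$-Hölder. ∎

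## 5. The dependence on the horizon

We now turn to the constant in the square root rate. It depends strongly on whether the map may be tailored to the initial configuration, as water-filling is in [5], or must serve a range of them, as LP-update does.

### 5.1 A lower bound

The model $\mathcal C$ has $\alpha=1/2$ and four states. The table gives the next state and the reward.

| State | Passive | Active |
|---|---|---|
| 1 (ready) | to 2, reward 1/2 | to 2 or 3 with equal probability, reward 1/2 |
| 2 (damaged) | to 4, reward 0 | to 1, reward 1 |
| 3 (intact) | to 1, reward 1/2 | to 1, reward 1/2 |
| 4 (lost) | to 4, reward 0 | to 4, reward 0 |

Write $\mathbf m^x=(1-x,0,0,x)$.

**Theorem 5.** *Let $T\ge2$ and $0<\eta\le1/4$. Let $\pi$ be a continuous admissible policy on $\mathcal C$ whose gap tends to zero from $\mathbf m^x$ for every rational $x\in[1/4,1/4+\eta]$. Then, starting from $\mathbf m^{1/4}$,*

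$$\liminf_{N\to\infty}\sqrt N\,G_\pi(N)\ge\frac{\lfloor T^2/4\rfloor}{16}.$$

Such a policy cannot distinguish a loss caused by noise from a slightly different initial configuration. It therefore never builds a safety margin.

### 5.2 Upper bounds

**Theorem 6.** *Consider any RB with rewards in $[0,1]$ and $T\ge2$.*

*(a) There is a Lipschitz admissible policy, which is a version of LP-update, such that from every initial configuration*

$$\limsup_{N\to\infty}\sqrt N\,G_\pi(N)\le T^2/\sqrt3.$$

*(b) For each initial configuration there is a Lipschitz admissible policy such that, from that configuration,*

$$\limsup_{N\to\infty}\sqrt N\,G_\pi(N)\le\frac{5T\sqrt{\lceil\log T\rceil}}{\bar\alpha}.$$

Neither bound involves $d$, although the speed at which the limit is approached may. Part (a) shows that the order in Theorem 5 is the worst possible.

Part (b) is within a factor $O(\sqrt{\log T})$ of the best worst-case bound for arbitrary policies at $\alpha=1/2$. Indeed, on the two-state model of [6, Remark 3.1], every policy loses order $N^{-1/2}$ at each epoch $t\ge1$.

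### 5.3 Proof of results in Section 5

#### 5.3.1 Proof of Theorem 5

Let $X(t)$ be the lost mass, which is nondecreasing. Starting from $\mathbf m^x$, the configuration at an even epoch is $\mathbf m^{X(t)}$. Both in the LP and with $N$ arms, the reward at epoch $t$ is at most

$$\tfrac12\big(1-X(t+1)\big)+\tfrac14\mathbf 1_{\{t\text{ odd}\}}.\tag{8}$$

For $x\in[1/4,1/2]$, the LP attains (8) with $X\equiv x$. At even epochs it activates a mass $1-2x$ of ready arms and $2x-1/2$ of lost arms. The damaged mass is then exactly $1/2$, and all of it is activated.

Every optimal solution must likewise lose nothing and have damaged mass $1/2$ at odd epochs. This forces $y_{1,1}(t)=1-2x$ at even $t\le T-2$. By (F1), $\pi_t(\mathbf m^x)$ makes this choice for every rational $x\in[1/4,1/4+\eta]$.

Now start $N$ arms from $\mathbf m^{1/4}$. By (8),

$$G_\pi(N)\ge\frac12\sum_{t=1}^T\mathbb E\big[X(t)-\tfrac14\big].\tag{9}$$

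The gap tends to zero, so $X(t)\to1/4$ in probability.

Let $t\le T-2$ be even, suppose $X(t)\le1/4+\eta$, and put $n=N(1/2-X(t))$. The policy activates exactly $2n$ ready arms. At the next epoch, the number of damaged arms exceeds the budget by $(\mathrm{Bin}(2n,1/2)-n)^+$, and at least that many are lost. This excess has mean

$$\frac n2\binom{2n}n4^{-n}\ge\frac{\sqrt n}4.$$

Since $n/N\to1/4$ in probability, we get $\mathbb E[X(t+2)-X(t)]\ge(1-o(1))/(8\sqrt N)$. Substitute this in (9) and use $\sum_{t=1}^T\lfloor t/2\rfloor=\lfloor T^2/4\rfloor$. ∎

#### 5.3.2 Fluctuations around an LP solution

Fix an optimal solution $\mathbf y^*$ and let $\mathcal S_t$ be the support of $\mathbf m^*(t)$. Let $(S_t,A_t)$ be a single arm with initial law $\mathbf m(0)$ that uses action probabilities $\psi_t(a|s)=y^*_{s,a}(t)/m^*_s(t)$. For $t\le k<T$ and $s\in\mathcal S_t$, put

$$f_{t,k}(s)=\mathbb E[A_k\mid S_t=s]-\alpha,\qquad g_{t,k}(s)=\mathbb E[R^{A_k}_{S_k}\mid S_t=s]-\mathbb E R^{A_k}_{S_k}.$$

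These functions have mean zero under $\mathbf m^*(t)$.

Let $\pi$ be Lipschitz and compatible with $\mathbf y^*$. Each transition adds noise of variance $O(1/N)$, and rounding changes the decision by $O(1/N)$. By induction,

$$\mathbb E|\mathbf M(t)-\mathbf m^*(t)|^2=O(1/N).\tag{10}$$

Apply the central limit theorem conditionally at each epoch. The vectors

$$\sqrt N\big(\mathbf M(t)-\phi(\pi_{t-1}(\mathbf M(t-1)))\big)$$

converge jointly in law to independent centered Gaussian vectors $\xi_t$. Each $\xi_t$ sums to zero, is supported on $\mathcal S_t$, and satisfies

$$\operatorname{Var}\langle\xi_t,f\rangle=\mathbb E\operatorname{Var}\big(f(S_t)\mid S_{t-1},A_{t-1}\big).$$

Second moments are bounded, so expectations of Lipschitz functions of these vectors also converge.

The increments of the Doob martingales of $A_k$ and of $R^{A_k}_{S_k}$ are orthogonal. Hence, for each $k$,

$$\sum_{t=1}^k\operatorname{Var}\langle\xi_t,f_{t,k}\rangle\le\alpha(1-\alpha),\qquad\sum_{t=1}^k\operatorname{Var}\langle\xi_t,g_{t,k}\rangle\le\frac14.\tag{11}$$

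#### 5.3.3 Proof of Theorem 6(a)

Let $V_t(\mathbf m)$ be the LP value from $\mathbf m$ at epoch $t$. Triangulate $\Delta^d$ so that $V_t$ is affine on each cell. Choose optimal solutions at the vertices and interpolate them. Their first decisions define a Lipschitz rule $\pi_t$ that is LP-optimal at every $\mathbf m$. Let $\mathbf y^*$ be the resulting deterministic trajectory from $\mathbf m(0)$.

Rounding is unbiased, so Bellman's principle gives

$$G_\pi(N)=\sum_{t=1}^{T-1}\mathbb E\big[V_t(\phi(\pi_{t-1}(\mathbf M(t-1))))-V_t(\mathbf M(t))\big].$$

By LP duality,

$$V_t(\mathbf m)=\min_\gamma\Big\{\langle\mathbf m,v_t^\gamma\rangle+\alpha\sum_{k\ge t}\gamma_k\Big\},$$

where $v_t^\gamma$ is the value function of one arm that pays $\gamma_k$ for activation at epoch $k$. Finitely many $\gamma$ suffice for all $\mathbf m$. Near $\mathbf m^*(t)$, only the subset $\Gamma_t$ of those optimal at $\mathbf m^*(t)$ matters. By (10), the two arguments of $V_t$ above leave that neighborhood with probability $O(1/N)$. Therefore

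$$\limsup_N\sqrt N\,G_\pi(N)\le\sum_{t=1}^{T-1}\mathbb E\max_{\gamma\in\Gamma_t}\langle-\xi_t,v_t^\gamma\rangle.\tag{12}$$

Fix $\gamma\in\Gamma_t$. By complementary slackness, $\psi$ is optimal for the priced arm from every state of $\mathcal S_t$. On $\mathcal S_t$ we thus have

$$v_t^\gamma=\sum_{k\ge t}(g_{t,k}-\gamma_kf_{t,k})+\text{constant}.\tag{13}$$

We next bound $\gamma$. An arm may activate exactly when $\gamma_k<0$, so $v_t^\gamma\ge\sum_k\gamma_k^-$. It follows that $\bar\alpha|\gamma|\le V_t(\mathbf m^*(t))\le T-t$.

An arm may also copy the actions of a simulated arm started in another state. So the values of $v^\gamma_{k+1}$ differ by at most $T-k-1$. At epoch $k$, each action is optimal in some state, because $0<\alpha<1$. This forces $|\gamma_k|\le T-k$. Combining the two bounds gives $\|\gamma\|_2^2\le(T-t)^2/\bar\alpha$.

Insert (13) in (12). The terms in $g$ do not depend on $\gamma$ and have mean zero. By Cauchy–Schwarz and (11), the remainder is at most

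$$\Big(\sum_{t=1}^{T-1}\frac{(T-t)^2}{\bar\alpha}\Big)^{1/2}\Big(\sum_{1\le t\le k<T}\operatorname{Var}\langle\xi_t,f_{t,k}\rangle\Big)^{1/2}\le\sqrt{\frac{T^4\alpha(1-\alpha)}{3\bar\alpha}}\le\frac{T^2}{\sqrt3}.\qquad∎$$

#### 5.3.4 Proof of Theorem 6(b)

Fix an optimal $\mathbf y^*$. We control deviations from it with a positively homogeneous potential, which needs no knowledge of the scale $N^{-1/2}$.

Deviations at epoch $t$ lie in the cone

$$\mathcal K_t=\Big\{\mathbf z:\ \sum_sz_s=0,\ z_s\ge0\text{ for }s\notin\mathcal S_t\Big\}.$$

A *response* to $\mathbf z$ is a vector $\mathbf u$ with $u_{s,0}+u_{s,1}=z_s$ and $\sum_su_{s,1}=0$, such that $u_{s,a}\ge0$ whenever $y^*_{s,a}(t)=0$. For any response, $\phi(\mathbf u)\in\mathcal K_{t+1}$.

*The potential.* Let $q=\lceil\log T\rceil$ and $p=2q$. Let $h$ range over the $2T$ sequences $(f_{t,k})_{t\le k}$ and $(g_{t,k})_{t\le k}$. At epoch $t$, sums over $h$ include only those with $k\ge t$. Put

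$$\nu_{t,h}=\operatorname{Var}\langle\xi_t,h_t\rangle,\qquad\rho_{t,h}=1+\sum_{i=1}^t\nu_{i,h},\qquad\omega_{t,h}=(2/\rho_{t,h})^{q-1}.$$

By (11), $\omega_{t,h}\ge1$. For $\mathbf z\in\mathcal K_t$, define

$$\Psi_t(\mathbf z)=\min\Big((\bar\alpha|\mathbf b|)^p+\sum_h\omega_{t,h}\langle\mathbf w,h_t\rangle^p\Big)^{1/p}.$$

The minimum is over decompositions $\mathbf z=\mathbf w+\mathbf b$ with $\mathbf b\ge0$ and $\mathbf w$ supported on $\mathcal S_t$. The part $\mathbf b$ represents spare arms. Define $\widehat\Psi_t$ in the same way, with weights $\omega_{t-1,h}$.

Both functions are convex and positively homogeneous. They are also Lipschitz: a change in $\mathbf z$ can be assigned to $\mathbf w$ on $\mathcal S_t$ and to $\mathbf b$ elsewhere.

*The decision step.* We claim that every $\mathbf z\in\mathcal K_t$ has a response with $|\mathbf u|\le C|\mathbf z|$ and

$$\widehat\Psi_{t+1}(\phi(\mathbf u))\le\Psi_t(\mathbf z),\qquad|\langle\mathbf R,\mathbf u\rangle|\le\frac3{2\bar\alpha}\Psi_t(\mathbf z).\tag{14}$$

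The first inequality is not needed at the last epoch.

Take a minimizing decomposition and put $U=\langle\mathbf w,f_{t,t}\rangle$. Move a nonnegative multiple of $\mathbf m^*(t)$ from $\mathbf w$ to $\mathbf b$, so that the spare mass becomes $\beta=\max(|\mathbf b|,|U|/\bar\alpha)$. This changes no $\langle\mathbf w,h_t\rangle$.

Split $\mathbf w$ between the actions according to $\psi_t$. Activate a mass $\alpha\beta-U\in[0,\beta]$ of $\mathbf b$. Since $\mathbf w$ sums to $-\beta$, the total active mass is zero, so this defines a response. It has $|\mathbf u|\le C|\mathbf z|$, because $\bar\alpha\beta\le\Psi_t(\mathbf z)\le C|\mathbf z|$.

The images of the two parts under $\phi$ decompose $\phi(\mathbf u)$. The spare mass is still $\beta$, and the inner products with $k>t$ are unchanged. The term $(\bar\alpha|\mathbf b|)^p$ has grown by at most $U^p$, while the term of $f_{t,t}$, which is at least $U^p$, leaves the sum. This proves the first inequality in (14). The second follows from $|\langle\mathbf R,\mathbf u\rangle|\le|\langle\mathbf w,g_{t,t}\rangle|+\beta$.

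*The noise step.* For a centered Gaussian $\zeta$ of variance $\nu$, comparing binomial expansions term by term gives $\mathbb E(x+\zeta)^p\le(x^2+p\nu)^q$. Convexity of the $q$th power gives

$$\frac{(x^2+p\nu)^q}{(\rho+\nu)^{q-1}}\le\frac{x^p}{\rho^{q-1}}+p^q\nu.$$

Adding $\xi_t$ to the part $\mathbf w$ therefore yields

$$\mathbb E\,\Psi_t(\mathbf z+\xi_t)^p\le\widehat\Psi_t(\mathbf z)^p+(2p)^q\sum_h\nu_{t,h}.\tag{15}$$

*A Lipschitz rule.* Triangulate $\mathcal K_t\cap\{|\mathbf z|=1\}$ with mesh $\varepsilon$. Choose responses satisfying (14) at the vertices, and extend them linearly on each cone. This gives a Lipschitz, positively homogeneous response map $\mathbf u_t$.

By convexity and the Lipschitz property of $\Psi_t$, this map satisfies (14) up to an additive $C\varepsilon|\mathbf z|$. It also satisfies $|\mathbf u_t(\mathbf z)|\le C|\mathbf z|$. Here $C$ does not depend on $\varepsilon$.

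Near $\mathbf m^*(t)$, the decision $\pi_t(\mathbf m)=\mathbf y^*(t)+\mathbf u_t(\mathbf m-\mathbf m^*(t))$ is feasible. Extend it by Lemma 1. By Section 5.3.2, $\sqrt N(\mathbf M(t)-\mathbf m^*(t))$ converges in law to the process

$$\mathbf z_0=0,\qquad\mathbf z_{t+1}=\phi(\mathbf u_t(\mathbf z_t))+\xi_{t+1},$$

and $\sqrt N\,G_\pi(N)\to-\sum_t\mathbb E\langle\mathbf R,\mathbf u_t(\mathbf z_t)\rangle$.

The moments of $\mathbf z_t$ are bounded uniformly in $\varepsilon$. By (11), $\sum_{t,h}\nu_{t,h}\le T/2$. Iterating (14) and (15) gives

$$\mathbb E\,\Psi_t(\mathbf z_t)^p\le T(2p)^q+O(\varepsilon).$$

Since $T^{1/p}\le\sqrt e$, we get $\mathbb E\,\Psi_t(\mathbf z_t)\le2\sqrt{eq}+O(\varepsilon)$. By (14), the limit of $\sqrt N\,G_\pi(N)$ is at most $3\sqrt e\,T\sqrt q/\bar\alpha+O(\varepsilon)$. As $3\sqrt e<5$, a small enough $\varepsilon$ proves the claim. ∎

## 6. Conclusion and future direction

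The square root guarantee of [5] cannot be improved by any admissible policy on some models whose optimal gap is nearly $1/N$. On another model it can be improved, but only by giving up Lipschitz continuity. Its constant can be made nearly linear in $T$ for a prescribed initial configuration. For continuous policies that must also serve nearby configurations, the worst-case constant is quadratic.

The models of Sections 3 and 4 have many optimal LP solutions and are not generic. They are exceptions to the square root behavior conjectured in [5] for degenerate models, but they do not contradict that conjecture if it is read as a statement about generic models. We leave open which functions $\kappa(\theta)$ can occur, and whether the bounds of Theorem 6 hold, up to constants, uniformly in $N$.
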